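# A Sharp Eighth-Order Error for the Free Addition Law with Site Disorder of Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the error made when the addition law for free random variables is applied to a tight-binding model on $\mathbb Z^D$, with nearest-neighbour hopping $J$ and i.i.d. site energies of finite variance $\sigma^2$. The Fourier transforms of the exact and the free densities of states differ by at most $4D\sigma^4J^4s^8/8!$ at every time $s$. The constant is best possible for each such disorder law. For weak box disorder, no other compactly supported matrix model lowers this constant asymptotically, and in one dimension none lowers the order of the error in the resolvent. We deduce the order at which the free prediction for the complex spectrum of the Hatano–Nelson chain fails at large field.

**1.** Hatano and Nelson [1] described the de-pinning of flux lines by a random tight-binding Hamiltonian with asymmetric hopping. In one dimension its complex eigenvalues lie on a level curve of the logarithmic potential of the hermitean density of states [2]. Janik, Nowak, Papp and Zahed [3] computed this curve after replacing the site disorder by a matrix model, to which the addition law applies. They found close agreement with numerics, and a first discrepancy in the eighth moment: 736 against 732. The approximation is equivalent to the coherent potential approximation [4].

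Chen et al. [5] traced the discrepancy to one crossed term. They proposed it as a measure of the whole error, through a formal expansion whose convergence they did not claim. Diagrammatic arguments also indicate that the approximation becomes exact as $D\to\infty$ [6]. The closest rigorous comparison we know is due to Heinävaara [7] (see also [8]). It implies that the Fourier transforms of the classical and the free convolution of two compactly supported laws differ by at most their fourth-moment term. It does not cover the lattice model, whose density of states is neither of these convolutions.

In this letter we show that the eighth-moment term bounds the error at all times, for any disorder of finite variance and in any dimension. We then show that, for weak box disorder, another matrix model cannot remove this error. Section 2 states the results. In sections 3 and 4 we express the effect of changing one site through a transition amplitude, which we bound in section 5. Section 6 completes the error estimate. Section 7 treats other matrix models, and section 8 the complex spectrum and large $D$.

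**2.** On $\ell^2(\mathbb Z^D)$ consider

$$
H=H_0+\mathcal V=J\sum_{|x-y|=1}|x\rangle\langle y|+\sum_xV_x|x\rangle\langle x| ,
$$

where the $V_x$ are independent with law $\mu$. In the notation of [3], $J=|t|/2$ and the field is $h=0$. Let $\rho$ and $\rho_0$ be the densities of states of $H$ and $H_0$. The addition law predicts the free convolution $\bar\rho=\rho_0\boxplus\mu$. Write $G_\nu(z)=\int(z-v)^{-1}d\nu(v)$, and

$$
e(s)=\int e^{isv}\,d(\rho-\bar\rho)(v),\qquad
d(\rho,\rho')=\sup_{s\ne0}\frac1{s^8}\Big|\int e^{isv}\,d(\rho-\rho')(v)\Big| .
$$

Thus $d$ is the Fourier distance [9] of order eight.

**Theorem 1.** *Let $D\ge1$, $J>0$, and let $\mu$ have finite variance $\sigma^2$. Put $d_*=4D\sigma^4J^4/8!$. Then*

$$
|e(s)|\le d_*s^8\quad(s\in\mathbb R),\qquad \lim_{s\to0}\frac{e(s)}{s^8}=d_* .\tag{1}
$$

*In particular $d(\rho,\bar\rho)=d_*$.*

No smallness of $\sigma/J$ or $J/\sigma$ is required, and no higher moment enters. The table of [3] corresponds to $D=J=\sigma=1$, where $8!\,d_*=4=736-732$.

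One may hope to absorb the missing diagrams by giving the matrix model another eigenvalue law $\nu$. The next two results limit this.

**Theorem 2.** *Let $\mu$ be supported in $[-\Delta,\Delta]$, with $\sigma>0$ and sixth moment $m_6$. Put $R=2DJ+\Delta$. Every compactly supported probability measure $\nu$ satisfies*

$$
d(\rho,\rho_0\boxplus\nu)\ \ge\ d_*\Big(1-\frac{2R}{\sigma^2J^2}\sqrt{\frac{14\,m_6}{D}}\Big).\tag{2}
$$

For box disorder, that is $\mu$ uniform on $[-\Delta,\Delta]$, the bracket is $1-6\sqrt{2/D}\,R\Delta/J^2$. So the choice $\nu=\mu$ of [3] is asymptotically optimal in this distance as $\Delta\to0$.

The distance $d$ gives great weight to short times. In one dimension the obstruction is also visible in the resolvent.

**Theorem 3.** *Let $D=J=1$ and let $\mu$ be uniform on $[-\Delta,\Delta]$. For each $y>0$ there are $c,\Delta_0>0$ such that, for $\Delta\le\Delta_0$ and every probability measure $\nu$ on $\mathbb R$,*

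$$
\sup_{\operatorname{Im}z\ge y}|G_\rho(z)-G_{\rho_0\boxplus\nu}(z)|\ \ge\ c\,\Delta^4 .
$$

By (17) below, $\nu=\mu$ already achieves this order.

**3.** In this section we set up a family of models containing both the exact and the free one. Let $\Lambda$ be a finite box, and give each site a finitely supported law $\mu_x$ with $n_x$ atoms. Let $A_x$ be its Jacobi matrix, with indices $0,\dots,n_x-1$. The entry $(A_x)_{00}$ is the mean of $\mu_x$, and $(A_x)_{10}$ is its standard deviation.

A *word* is a finite string of letters $(x,k)$, $1\le k<n_x$, in which adjacent letters belong to different sites. The words, including the empty word $\emptyset$, form an orthonormal basis of a space $\mathcal F$. Given $x$, write each word uniquely as $(x,k)w$, where $k\ge0$, the word $w$ does not begin at $x$, and $(x,0)w$ means $w$. Define

$$
a_x\,(x,k)w=\sum_l(A_x)_{lk}\,(x,l)w .
$$

This is the standard free product [10]. The $a_x$ are free, with laws $\mu_x$, under the state $\tau=\langle\emptyset|\cdot|\emptyset\rangle$, which is a trace on the algebra they generate. On $\ell^2(\Lambda)\otimes\mathcal F$ put

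$$
\mathsf H=H_0\otimes1+\sum_x|x\rangle\langle x|\otimes a_x .
$$

This operator is real and symmetric. With $M_n=(\operatorname{Tr}\otimes\tau)\mathsf H^n$, define

$$
T(s)=\sum_{n\ge0}\frac{(is)^n}{n!}M_n,\qquad \Phi(z)=\sum_{n\ge1}\frac{M_n}{nz^n}.
$$

If $\mu_x=\delta_{V_x}$ for all $x$, there are no letters, and $\mathsf H$ is the restriction of $H$ to $\Lambda$. If $\mu_x=\mu$ for all $x$, we obtain the model of Neu and Speicher. They proved that on $\mathbb Z^D$ the hopping and the potential are then free [4, Theorem 1]. Since moments are local and exponentially bounded, in the second case

$$
|\Lambda|^{-1}T(s)\to\int e^{isv}d\bar\rho(v)\qquad(\Lambda\uparrow\mathbb Z^D).\tag{3}
$$

In the first case the same holds with $\rho$, after averaging over $V$.

We shall vary one law linearly in a parameter $\epsilon$, and denote $\epsilon$-derivatives by dots. By the moment–cumulant formulas, $M_n$ is a polynomial in $\epsilon$, bounded by $C^{n+1}$ on bounded complex sets. Both series may therefore be differentiated term by term.

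To pass from $\Phi$ to $T$, associate with $f=\sum_nf_nz^{-n-1}$ the function $\hat f(s)=\sum_nf_n(is)^n/n!$. Then

$$
\Phi=f_1\cdots f_k\quad\text{corresponds to}\quad T(s)=i^ks\,(\hat f_1*\cdots*\hat f_k)(s),\tag{4}
$$

where $*$ is convolution on $[0,s]$. This is the beta integral applied to each monomial. We use (4) for $\dot\Phi$ and $\ddot\Phi$, and by conjugation we may take $s\ge0$.

**4.** In this section we vary the law at one site, taken as the origin. Let it be $\mu_\epsilon=\mu_0+\epsilon\lambda$, where $\lambda$ has total mass zero, and write $a=a_0$. Throughout, $|z|$ is large.

Let $\mathsf H'$ be $\mathsf H$ with the origin deleted, and let $b=H_0|0\rangle$. Taking a Schur complement gives

$$
\langle0|(z-\mathsf H)^{-1}|0\rangle=(\Omega-a)^{-1},\qquad \Omega=z-\langle b|(z-\mathsf H')^{-1}|b\rangle .
$$

The operator $\Omega$ is built from the other sites. It is free from $a$ and equal to its transpose. Since $\tau\log$ is additive on products of elements near $1$, we have $\Phi=\Phi_{\rm rest}-\tau\log[(\Omega-a)/z]$, with $\Phi_{\rm rest}$ independent of $\epsilon$.

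Choose scalars $\omega=z+O(1)$ and $\Sigma=O(1)$ such that

$$
g:=G_{\mu_\epsilon}(\omega)=\tau[(\Omega-\Sigma)^{-1}]=\frac1{\omega-\Sigma}.\tag{5}
$$

They are the fixed point of

$$
\Sigma=\omega-\frac1{G_{\mu_\epsilon}(\omega)},\qquad \omega=\Sigma+\frac1{\tau[(\Omega-\Sigma)^{-1}]}.\tag{6}
$$

The right sides have derivatives $O(z^{-2})$. So this map is a contraction, and its fixed point is analytic in $z$ and $\epsilon$. Put

$$
\xi=g^{-1}(\omega-a)^{-1}-1,\quad \eta=g^{-1}(\Omega-\Sigma)^{-1}-1,\quad \alpha=\tau(\xi^2),\quad\beta=\tau(\eta^2).
$$

The operators $\xi,\eta$ are free, have trace zero, and have norm $O(1/z)$. Direct multiplication gives a factorization familiar from the work of Haagerup and Lehner [11]:

$$
\Omega-a=(\omega-a)(1-\xi\eta)(1+\eta)^{-1}.\tag{7}
$$

By freeness $\tau[(\xi\eta)^k]=0$ for $k\ge1$. Hence

$$
\Phi_{\rm rest}-\Phi=\int\log\frac{\omega-v}{z}\,d\mu_\epsilon(v)+\tau\log\frac{\Omega-\Sigma}{\omega-\Sigma}.
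$$

By (5) the right side is stationary in $\omega$ and $\Sigma$. Therefore

$$
\dot\Phi=-\int\log(1-v/\omega)\,d\lambda(v),\qquad \ddot\Phi=-G_\lambda(\omega)\,\dot\omega .\tag{8}
$$

Differentiating (6) gives $\dot\Sigma=-\alpha\dot\omega+G_\lambda(\omega)/g^2$ and $\dot\omega=-\beta\dot\Sigma$. It follows that

$$
\ddot\Phi=\Big(\frac{G_\lambda(\omega)}{G_{\mu_\epsilon}(\omega)}\Big)^2\frac{\beta}{1-\alpha\beta}.\tag{9}
$$

The key step is to write the ladder sum $\beta/(1-\alpha\beta)$ in terms of a unitary evolution. Adjoin to $A_0$ one decoupled index $\star$, with a real diagonal entry $u$. This adds a letter $(0,\star)$ and changes no trace. Call the enlarged Hamiltonian $\mathsf H_u$, and put $\psi=|0\rangle\otimes(0,\star)$. The identity (7) still holds, so

$$
(\Omega-a)^{-1}(0,\star)=\frac1{\omega-u}\,(1+\eta)\sum_{k\ge0}(\xi\eta)^k\,(0,\star).\tag{10}
$$

On a word beginning at the origin, $\eta$ acts by prefixing $\eta\emptyset$, a combination of non-empty words with no letter at the origin. On a word beginning elsewhere, $\xi$ prefixes $\xi\emptyset$, a combination of single letters at the origin. Neither prefix depends on $u$.

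Let $\Pi$ project on the states $|0\rangle\otimes w$ for which $w$ begins with a letter away from the origin. Put

$$
\zeta_u=\Pi(z-\mathsf H_u)^{-1}\psi,\qquad\text{so that}\qquad\hat\zeta_u(s)=\Pi e^{is\mathsf H_u}\psi .
$$

The projection keeps exactly the terms $\eta(\xi\eta)^k(0,\star)$ of (10). Different $k$ give disjoint sets of words, and each word splits uniquely into its prefixes. Let a centred dot denote the bilinear scalar product, without conjugation. Since $\xi$ and $\eta$ equal their transposes, $\xi\emptyset\cdot\xi\emptyset=\alpha$ and $\eta\emptyset\cdot\eta\emptyset=\beta$. Thus

$$
\zeta_u\cdot\zeta_{u'}=\frac1{(\omega-u)(\omega-u')}\,\frac{\beta}{1-\alpha\beta},\qquad
\psi\cdot(z-\mathsf H_u)^{-1}\psi=\frac1{\omega-u}.\tag{11}
$$

**5.** In this section we bound the amplitude $\hat\zeta_u$. To reach the range of $\Pi$, the particle must leave the origin, create a letter, and return. These three steps cost $J$, $\sigma$ and $J$.

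**Lemma.** *Suppose that every site $x\ne0$ whose law is not a point mass has variance at most $\sigma^2$ and at least one positive coordinate. Then, for any law at the origin, any real $u$ and any $s\ge0$,*

$$
\|\hat\zeta_u(s)\|\le\sqrt D\,\sigma J^2\,\frac{s^3}{3!}.\tag{12}
$$

*Proof.* Fix a direction $j$ and let $S=\{x:x_j>0\}$. Sort the basis states $|x\rangle\otimes w$ into four classes.

| class | position $x$ | $w$ has a letter at a site of $S$ |
|---|---|---|
| 0 | outside $S$ | no |
| 1 | in $S$ | no |
| 2 | in $S$ | yes |
| 3 | outside $S$ | yes |

Let $P_0,\dots,P_3$ be the corresponding projections. Hopping leaves the word unchanged, and the potential changes only a letter at the position of the particle. Hence $\mathsf H_u$ is block tridiagonal.

The bonds leaving $S$ form a matching. So $P_1\mathsf H_uP_0$ and $P_3\mathsf H_uP_2$ have norm at most $J$. The block $P_2\mathsf H_uP_1$ sends $|x\rangle\otimes w$ to $(A_x)_{10}\,|x\rangle\otimes(x,1)w$, or to zero if $n_x=1$. Its norm is at most $\sigma$.

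Let $\psi(s)=e^{is\mathsf H_u}\psi$ and $Q_k=P_k+\dots+P_3$. For $k=1,2,3$ we have $Q_k\psi(0)=0$ and

$$
\frac d{ds}Q_k\psi(s)=i(Q_k\mathsf H_uQ_k)\,Q_k\psi(s)+iP_k\mathsf H_uP_{k-1}\psi(s).
$$

The first term generates a unitary evolution, so

$$
\|Q_k\psi(s)\|\le\|P_k\mathsf H_uP_{k-1}\|\int_0^s\|Q_{k-1}\psi(s')\|\,ds' .
$$

Three iterations give $\|P_3\psi(s)\|\le\sigma J^2s^3/3!$.

A basis state in the range of $\Pi$ has the particle at the origin and a letter at a site with a positive coordinate. It is therefore in class 3 for some direction $j$. Summing the squared bounds over the $D$ directions proves (12). ∎

**6.** We now prove Theorem 1. We replace the sites one at a time, as in Lindeberg's method. Each law is broken into point masses by linear tilts, a discrete form of Eldan's stochastic localization [12].

*One site.* Assume the hypothesis of the Lemma, and write $T[\mu_0]$ to show the dependence on the law at the origin. Let $\mu_0$ have mean $m$ and variance $\varsigma^2>0$, and take

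$$
d\lambda(v)=\varsigma^{-2}(v-m)\,d\mu_0(v).
$$

Then $\mu_\epsilon$ has mean $m+\epsilon$. It is a probability measure on a maximal interval $\epsilon_-\le\epsilon\le\epsilon_+$, with $\epsilon_-<0<\epsilon_+$. At each end it has fewer atoms than $\mu_0$.

Delete row and column $0$ from the Jacobi matrix of $\mu_0$, and let $q(\omega)$ be the first diagonal entry of the resolvent of what remains. Then $1/G_{\mu_0}=\omega-m-\varsigma^2q$. This gives $G_\lambda=qG_{\mu_0}$, and hence

$$
\frac{G_\lambda(\omega)}{G_{\mu_\epsilon}(\omega)}=\frac1{1/q+\epsilon}=\int\frac{d\kappa_\epsilon(u)}{\omega-u}.
$$

Here $\kappa_\epsilon$ is a finitely supported probability measure. It is the spectral measure of the remaining matrix after its first diagonal entry is lowered by $\epsilon$. By (9) and (11),

$$
\ddot\Phi=\iint\zeta_u\cdot\zeta_{u'}\,d\kappa_\epsilon(u)\,d\kappa_\epsilon(u').
$$

Now (4) and (12) give

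$$
|\ddot T(s)|\le D\sigma^2J^4\,s\int_0^s\frac{s'^3(s-s')^3}{3!\,3!}\,ds'=\frac{D\sigma^2J^4s^8}{7!}=:B .
$$

Choose weights $p_\pm$, of sum one, with $\sum p_\pm\epsilon_\pm=0$. Then $\mu_0=\sum p_\pm\mu_{\epsilon_\pm}$. Taylor's formula and the law of total variance give

$$
\Big|T[\mu_0]-\sum p_\pm T[\mu_{\epsilon_\pm}]\Big|\le\frac B2\sum p_\pm\epsilon_\pm^2
=\frac B2\Big(\operatorname{Var}\mu_0-\sum p_\pm\operatorname{Var}\mu_{\epsilon_\pm}\Big).
$$

The constant $B$ does not depend on the law at the origin. Induction on the number of atoms therefore yields

$$
\Big|T[\mu_0]-\int T[\delta_v]\,d\mu_0(v)\Big|\le\frac B2\operatorname{Var}\mu_0 .\tag{13}
$$

*All sites.* Let $\mu$ be finitely supported, and start with $\mu_x=\mu$ everywhere. Replace $\mu_x$ by $\delta_{V_x}$ in increasing lexicographic order. Every site still waiting has some coordinate larger than that of the current site, so (13) applies at each step. After averaging over $V$, each step changes $T(s)$ by at most $B\sigma^2/2=d_*s^8$. Dividing by $|\Lambda|$ and using (3) proves the inequality in (1).

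For general $\mu$, approximate $V_x$ in $L^2$ and almost surely by functions of $V_x$ taking finitely many values. The exact densities of states converge weakly, by strong resolvent convergence. The free ones converge by the weak continuity of $\boxplus$ [13]. The inequality passes to the limit.

*Sharpness.* Take $\mu$ finitely supported again, and expand $\Phi$ per site in powers of $J$. The coefficient of $J^4$ is $\frac14$ times a sum over closed four-step walks of averaged products of $X_x=(z-V_x)^{-1}$. Independent and free averages agree, except on the $2D$ walks of the form $xyxy$. On these they differ by $[\mathbb EX^2-(\mathbb EX)^2]^2$. The difference of the two coefficients is thus

$$
\frac D8\,\mathbb E\,\frac{W}{\prod_{j=1}^4(z-V_j)^2},\qquad W=(V_1-V_2)^2(V_3-V_4)^2,
$$

where $V_1,\dots,V_4$ are independent with law $\mu$. By (4), the coefficient of $J^4$ in $e(s)$ is $(Ds^8/8!)\,\mathbb E[We^{is\bar V}]$. Here $\bar V$ is a convex combination of the $V_j$, with Dirichlet$(2,2,2,2)$ weights independent of them.

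Recall Bernstein's inequality: an entire function of exponential type $\theta$, bounded by $C$ on the real line, has derivative bounded by $\theta C$ there. As a function of $J$, $e(s)$ is entire of type at most $2D|s|$, by the Dyson series. The inequality in (1) holds for both signs of $J$. So $e(s)/(J^4s^8)$ is entire in $J$ and bounded by $4D\sigma^4/8!$ on the real line. Hence

$$
\Big|\frac{e(s)}{s^8}-\frac{DJ^4}{8!}\,\mathbb E[We^{is\bar V}]\Big|\le2DJ|s|\,d_* .
$$

This survives the approximation above, under which $W$ converges in $L^1$. Since $\mathbb EW=4\sigma^4$, dominated convergence gives the limit in (1). ∎

**7.** In this section we allow an arbitrary eigenvalue law $\nu$ for the matrix model.

*Proof of Theorem 2.* We may assume that the left side of (2) is finite. Then $\rho_0\boxplus\nu$, $\rho$ and $\bar\rho$ share their first seven moments. By additivity of free cumulants, so do $\nu$ and $\mu$. We claim that

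$$
\Big|\int e^{isv}\,d(\rho_0\boxplus\nu-\bar\rho)(v)\Big|\le\frac{2m_6s^6}{6!}.\tag{14}
$$

Approximating by Gauss quadratures, which preserve these moments, we may take both laws finitely supported. At one site of the box use $\lambda=\nu-\mu$ and $0\le\epsilon\le1$. Since $\lambda$ annihilates polynomials of degree five, Taylor's formula turns (8) into

$$
\dot\Phi=\int d\lambda(v)\int_0^v\frac{(v-u)^5}{(\omega-u)^6}\,du .
$$

By (11), $f=1/(\omega-u)$ has $|\hat f|\le1$. So (4) gives

$$
|\dot T(s)|\le\frac{s^6}{6!}\int v^6\,d|\lambda|\le\frac{2m_6s^6}{6!}.
$$

Changing all sites in turn and using (3) proves (14).

The function $\operatorname{Re}e(s)/s^8$ extends to an even entire function of type at most $R$. By Theorem 1 it is bounded by $d_*$ on the real line and equals $d_*$ at zero. Bernstein's inequality, used twice, shows that it is at least $d_*(1-R^2s^2/2)$. With (14),

$$
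d(\rho,\rho_0\boxplus\nu)\ge d_*-\frac{d_*R^2s^2}{2}-\frac{2m_6}{6!\,s^2}.
$$

Maximizing over $s$ gives (2). ∎

*Proof of Theorem 3.* The idea is that an exact fit would require $\nu$ to have a negative tenth moment.

Write $z=r+1/r$ with $|r|>1$, and $w(z)=r-1/r$. Then $\langle0|(z-H_0)^{-1}|x\rangle=r^{-|x|}/w$. For $\operatorname{Im}z\ge1$ and $\Delta\le\frac12$, expand the exact and the free resolvents in powers of $\mathcal V$. The term of order $n\ge1$ is the average of

$$
-\frac1n\frac d{dz}\langle0|\,[(z-H_0)^{-1}\mathcal V]^n|0\rangle .
$$

The two expansions agree to third order. At fourth order only the pattern $xyxy$ differs, by $\sigma^4$. Thus

$$
G_\rho-G_{\bar\rho}=-\sigma^4\frac d{dz}\phi(w(z))+O(\Delta^5),\qquad
\phi(w)=\frac14\sum_{x\ne0}\frac{r^{-4|x|}}{w^4}=\frac1{2w^4(r^4-1)}.
$$

Since $r=w+w^{-1}+O(w^{-3})$,

$$
-\phi'(w)=4w^{-9}-20w^{-11}+O(w^{-13}).\tag{15}
$$

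We use the subordination theorem [14]. For any $\nu$, put $G^\nu=G_{\rho_0\boxplus\nu}$. There are analytic self-maps $\omega_\nu,\tilde\omega_\nu$ of the upper half-plane with

$$
G^\nu=G_\nu\circ\omega_\nu=G_{\rho_0}\circ\tilde\omega_\nu,\qquad \omega_\nu+\tilde\omega_\nu=z+1/G^\nu .
$$

The function $G_{\rho_0}=1/w$ is injective there. So $\omega_\nu=z-\mathcal R(G^\nu)$, where $\mathcal R(g)=G_{\rho_0}^{-1}(g)-1/g$.

Let $\delta$ be the supremum in the theorem. We may assume $\delta\le\Delta^4$. Fix a large $L\ge4\max(y,1)$, and work on the disc $|z-iL|\le3L/4$. Error terms in $\Delta$ and $\delta$ will have constants depending only on $L$.

On this disc $p=G^\nu-G^\mu=O(\Delta^4)$, and so $\omega_\nu-\omega_\mu=-\mathcal R'(G^\mu)p+O(\Delta^8)$. Consequently

$$
(G_\nu-G_\mu)(\omega_\nu)=p\,[1+G_\mu'(\omega_\mu)\mathcal R'(G^\mu)]+O(\Delta^8)=\frac p{\omega_\mu'}+O(\Delta^8).
$$

The last step follows by differentiating $\omega_\mu=z-\mathcal R(G_\mu(\omega_\mu))$. Both $\omega_\nu$ and $\omega_\mu$ equal $w(z)+O(\Delta)$, and $\omega_\mu'=w'(z)+O(\Delta)$. Also $w(z)=z+O(1/L)$. By Rouché's theorem, for small $\Delta$ the image of the disc under $\omega_\nu$ contains the circle $\Gamma=\{|w-iL|=L/2\}$. On $\Gamma$ we obtain

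$$
G_\nu(w)=G_\mu(w)-\sigma^4\phi'(w)+O(\delta+\Delta^5).\tag{16}
$$

Take the non-negative test function $f(v)=v^{10}/(v^2+L^2)^6$, and put

$$
\ell(G)=-2\operatorname{Re}\frac1{2\pi i}\oint_\Gamma f(w)G(w)\,dw .
$$

By the residue theorem, $\ell(G_\nu)=\int f\,d\nu$ and $\ell(w^{-n-1})=f^{(n)}(0)/n!$. On $\Gamma$ we have $f=O(L^{-2})$. Hence (15) gives $\ell(-\phi')=-20L^{-12}+O(L^{-14})$, which is below $-10L^{-12}$ for large $L$. Applying $\ell$ to (16),

$$
0\le\int f\,d\nu\le\Delta^{10}L^{-12}-10\sigma^4L^{-12}+O(\delta+\Delta^5).
$$

Since $\sigma^4=\Delta^4/9$, this forces $\delta\ge c\Delta^4$ for small $\Delta$. ∎

**8.** We return to the complex spectrum. For $y=\operatorname{Im}z>0$ we have $G_\rho-G_{\bar\rho}=-i\int_0^\infty e^{isz}e(-s)\,ds$. Let $U_\rho(z)=\int\log|z-v|\,d\rho(v)$. Theorem 1 and an integration along a vertical line give

$$
|G_\rho(z)-G_{\bar\rho}(z)|\le\frac{4D\sigma^4J^4}{y^9},\qquad
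|U_\rho(z)-U_{\bar\rho}(z)|\le\frac{D\sigma^4J^4}{2y^8}.\tag{17}
$$

By the limit in (1) and dominated convergence, both bounds are asymptotically attained at $z=iy$ as $y\to\infty$. In particular, for $\sigma>0$,

$$
U_\rho(iy)-U_{\bar\rho}(iy)\sim-\frac{D\sigma^4J^4}{2y^8}.\tag{18}
$$

Consider the ring with box disorder and hoppings $Je^{\pm h}$, $h>0$. Goldsheid and Khoruzhenko [2] proved that the non-real part of its limiting eigenvalue distribution is carried by the curve $U_\rho=h+\log J$. The cusp condition of [3] is $U_{\bar\rho}=h+\log J$. By (17), a point of the exact curve at height $y$ satisfies the cusp condition for a field $h'$ with

$$
|h'-h|\le\frac{\Delta^4t^4}{288\,y^8}.
$$

Let $y_{\rm exact}$ and $y_{\rm free}$ be the heights at which the two curves cross the imaginary axis. As $h\to\infty$, both are asymptotic to $Je^h$, and $\partial_yU_{\bar\rho}(iy)\sim1/y$. For $|t|=1$ and fixed $\Delta$, (18) gives

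$$
y_{\rm exact}-y_{\rm free}\sim\frac{\Delta^4}{288\,\sinh^7h}.
$$

So the large-field expansion begun in [3], $\sinh h-\Delta^2/(6\sinh h)$, can be continued with the addition law through order $\sinh^{-5}h$. It fails at order $\sinh^{-7}h$.

Finally, let $J=1/\sqrt{2D}$, so that $\rho_0$ has variance one. Theorem 1 becomes

$$
d(\rho,\bar\rho)=\frac{\sigma^4}{8!\,D}.
$$

This proves the exactness as $D\to\infty$ suggested by [6], for the density of states and every law of finite variance. It also shows that the rate $1/D$ cannot be improved in this distance.

In this regime the estimate reaches the real axis. The Fourier transform of $\rho_0$ is $\mathrm J_0(s\sqrt{2/D})^D$, and the Bessel function obeys $|\mathrm J_0(v)|\le(1+c_0v^2)^{-1/4}$ for some $c_0>0$. So for $D\ge3$ the density of $\rho_0$ is bounded by an absolute constant. By subordination the same holds for $\bar\rho$. Esseen's smoothing inequality then bounds the difference of the distribution functions by $C(d_*s_0^8+1/s_0)$ for every $s_0>0$. Optimizing, with an absolute constant $C$,

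$$
\sup_E\big|\rho((-\infty,E])-\bar\rho((-\infty,E])\big|\le C\,(\sigma^4/D)^{1/9}\qquad(D\ge3).
$$

We do not claim that the exponent $1/9$ is optimal.

**9.** We have shown that, for i.i.d. site disorder of finite variance, the Fourier distance of order eight between the exact and the free densities of states is exactly $4D\sigma^4J^4/8!$. For weak box disorder, no compactly supported matrix model does asymptotically better, and in one dimension none improves the order $\Delta^4$ of the resolvent error.

The bounds (17) degenerate at the real axis, so they say nothing about the critical field $h_c^{(1)}$ of [3]. Theorems 2 and 3 give no information at strong disorder. It would be interesting to know whether $\int f\,d\rho\ge\int f\,d\bar\rho$ whenever $f^{(8)}\ge0$, in analogy with [7]. We have not proved this.
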